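# Capacity Choice by Identical Generators under Log-concave Demand Uncertainty: A Short Proof that the Symmetric Equilibrium Exists and Is Unique

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-stage game of Gürkan, Özdemir, and Smeers (2013), in which generators build capacity before demand is known and then sell in a competitive spot market without transmission limits. Their main result is that identical firms, for which investment is costly but initially profitable, have a unique symmetric equilibrium in two cases: inelastic demand with a nondecreasing hazard rate, and linear demand whose intercept has a log-concave density. We prove both cases at once, with one chain of inequalities for existence and one for uniqueness. No fixed point theorem and no quasiconcavity of profits is used. The proof also gives their capacity formulas and excludes asymmetric equilibria, unless demand is inelastic, its density jumps at the lowest demand level, and total capacity equals that level. In that case both conclusions can fail. For firms with different costs, we show that no density satisfies their sufficient condition as printed, and we give a two-firm market with a uniform intercept and no pure equilibrium.

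**Keywords:** electricity markets, capacity investment, demand uncertainty, log-concavity, existence and uniqueness of equilibrium.

**JEL codes:** C62, C72, D43, L94

## 1 Introduction

In this paper, we give a short proof of the existence and uniqueness theorem of Gürkan et al. (2013) for identical electricity generators. The generators choose capacities strategically, demand is then revealed, and a competitive spot market without transmission limits sets the price. The theorem has two versions. Their Theorem 3.13 treats inelastic demand with a nondecreasing hazard rate, and their Theorem 4.7 treats linear demand whose intercept has a log-concave density. Provided that the first unit of capacity is profitable, each asserts that there is exactly one symmetric equilibrium and gives a formula for it.

Closed loop capacity games need not be this well behaved. Murphy and Smeers (2005) find that equilibrium can fail to exist when two asymmetric firms anticipate a Cournot spot market. Grimm and Zoettl (2008) obtain existence, but not uniqueness, for identical firms that anticipate a competitive one. Gürkan et al. (2013) treat their two demand models separately. In each, they prove that profits are strictly quasiconcave, bound the strategy sets, apply the theorem of Debreu (1952), and then rule out asymmetric equilibria. Their last step shows that the best reply is unique, which does not by itself make the symmetric equilibrium unique.

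The first stage is a Cournot game, so other proofs can be drawn from the Cournot literature. With linear demand it is, after a change of variables, the game of Lagerlöf (2006). The shortest treatment of that game known to us is by Leonardos and Melolidakis (2020), who observe that the symmetric first-order condition is monotone and so has only one root. They refer to the lattice-theoretic results of Amir and Lambson (2000) for the existence of equilibrium, and to Lagerlöf (2006) for the absence of asymmetric equilibria. Von Mouche and Quartieri (2013) prove uniqueness theorems for a wider class of price functions and for convex costs, and study the form of quasiconcavity that profits have in that class.

These routes either show that a solution of the first-order conditions is a best reply or invoke a general existence theorem. We need neither. For existence, we maximize a function of one variable and apply the inequality of arithmetic and geometric means. The function is the ordinal potential of Monderer and Shapley (1996, Section 1) restricted to symmetric profiles, and the idea of obtaining a Cournot equilibrium from that potential is theirs. For uniqueness, we take two equilibria and examine one firm that is larger in the one with the larger total. This is a form of the monotonicity argument of Szidarovszky and Yakowitz (1977), and it handles symmetric and asymmetric equilibria together. Neither device is new. Our contributions are the following:

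- We show that these two devices suffice for both versions of the theorem. The proof (Theorem 2.2) uses only that a continuous function on a compact interval has a maximum, the inequality of means, and one-sided derivatives. The one fact needed about log-concave densities is also proved here.
- We settle the remaining claims of Gürkan et al. (2013) on existence and uniqueness. Their formula for inelastic demand can fail at the lowest demand level (Remark 3.3). Their Theorem 4.12 on asymmetric firms holds vacuously as printed, and is false if its hypothesis is imposed only on the support of the density (Proposition 4.4). The proof of the main theorem does not depend on these observations.

Section 2 reduces both demand models to one game and states the result for that game. Sections 3 and 4 apply it to exogenous and endogenous demand, and Section 5 concludes. All proofs are in the Appendix.

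## 2 Set up

### 2.1 Notation

Firms are identical except in Section 4.2. Equilibrium always means Nash equilibrium in pure strategies.

**Parameters**

- $K\ge1$: number of firms
- $c$: unit generation cost
- $\kappa>0$: unit capacity cost
- $V>c$: value of lost load, the price when demand is curtailed
- $\gamma>0$: slope parameter of the linear demand curve

**Random variables**

- $D$: exogenous demand, with continuous distribution function $\Psi$
- $\alpha$: intercept of the endogenous inverse demand $\alpha-\gamma d$, with finite mean and continuous distribution function $\Phi$

**Variables**

- $x_k\ge0$: capacity of firm $k$
- $X=x_1+\dots+x_K$: total capacity of the profile $x$ (and likewise $Y$ for a profile $y$)

We write $t^+=\max\{t,0\}$. A nonnegative function is *log-concave* if the set where it is positive is an interval and its logarithm is concave there.

### 2.2 Profits in the Competitive Spot Market

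At the second stage, firms take prices as given and sell through a pool or by bilateral contracts. There are no transmission limits.

**Proposition 2.1.** *Under either form of trading, the expected profit of firm $k$ is*

$$\Pi_k(x)=x_k\,\bigl(R(X)-\kappa\bigr), \tag{1}$$

*where the expected scarcity rent $R$ is*

$$R(X)=(V-c)\bigl(1-\Psi(X)\bigr) \tag{2}$$

*under exogenous demand, and*

$$R(X)=E(\alpha-c-\gamma X)^+=\int_{c+\gamma X}^{\infty}\bigl(1-\Phi(s)\bigr)\,ds \tag{3}$$

*under endogenous demand.*

*Proof.* See Appendix.

### 2.3 Characterization of the First Stage Game

The next theorem covers both demand models.

**Theorem 2.2 (Existence and Uniqueness).** *Let $R:[0,\infty)\to[0,\infty)$ be continuous, nonincreasing, and log-concave, with $R(0)>\kappa>0$ and $R(X)\to0$ as $X\to\infty$. Then the following hold for the game (1).*

*(i) There is exactly one symmetric equilibrium $(x^*,\dots,x^*)$, and every equilibrium has total capacity $X^*=Kx^*$. Moreover, $x^*>0$, $R(X^*)>\kappa$, and the right derivative of $R$ at $X^*$ is negative.*

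*(ii) If $R$ is differentiable at $X^*$, then there is no other equilibrium, and*

$$x^*=\frac{R(X^*)-\kappa}{-R'(X^*)}. \tag{4}$$

*Proof.* See Appendix.

## 3 Capacity Choice under Exogenous Random Demand

**Assumption 3.1.** The support of $D$ is an interval with endpoints $0\le\underline D<\overline D\le\infty$. The density $\Psi'$ is continuous on $[\underline D,\overline D)$, where $\Psi'(\underline D)$ denotes the right-hand value. Furthermore, $V>c+\kappa$.

**Theorem 3.2 (Existence and Uniqueness).** *Under Assumption 3.1, let the hazard rate $\Psi'/(1-\Psi)$ be nondecreasing on $[\underline D,\overline D)$. Then there is exactly one symmetric equilibrium. It satisfies $x^*>0$ and $\underline D\le Kx^*<\overline D$, and every equilibrium has total capacity $Kx^*$. Unless both $Kx^*=\underline D$ and $\Psi'(\underline D)>0$, there is no other equilibrium and*

$$x^*=\frac{(V-c)\bigl(1-\Psi(Kx^*)\bigr)-\kappa}{(V-c)\,\Psi'(Kx^*)}. \tag{5}$$

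*Proof.* See Appendix.

**Remark 3.3.** Theorem 3.13 of Gürkan et al. (2013) states (5) without an exception. If their assumption of a continuous density is read on all of $(0,\infty)$, then $\underline D=0$ or $\Psi'(\underline D)=0$. The exception cannot then occur, and Theorem 3.2 gives their statement in full.

They also apply the theorem to the uniform distribution, and there the exception cannot be removed. Take $K=2$, $V-c=2$, $\kappa=1$, and $D$ uniform on $[2,3]$. Consider any profile with $x_1+x_2=2$ and $x_1,x_2\ge\frac12$. Firm $k$ earns $x_k$, and earns less if it reduces its capacity. If it adds $t\in(0,1]$, it earns $(x_k+t)(1-2t)<x_k$, and if it adds more, it makes a loss. All these profiles are therefore equilibria. The symmetric one has $x^*=1$, while the right-hand side of (5) equals $\frac12$.

## 4 Capacity Choice with a Random Linear Demand Curve

### 4.1 Symmetric Firms

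**Assumption 4.1.** The intercept $\alpha$ has a density $\Phi'$, and $E\alpha>c+\kappa$.

To apply Theorem 2.2, we need the following classical fact; see Bagnoli and Bergstrom (2005).

**Lemma 4.2.** *If $f:\mathbb R\to[0,\infty)$ is log-concave and $F(t)=\int_t^\infty f(s)\,ds$ is finite for all $t$, then $F$ is log-concave.*

*Proof.* See Appendix.

The next result is Theorem 4.7 of Gürkan et al. (2013), with uniqueness among all equilibria.

**Theorem 4.3 (Existence and Uniqueness).** *Under Assumption 4.1, let $\Phi'$ be log-concave. Then the game has exactly one equilibrium. It is symmetric, with $x^*>0$ and*

$$x^*=\frac{\int_{\hat\alpha}^{\infty}\bigl(1-\Phi(s)\bigr)\,ds-\kappa}{\gamma\bigl(1-\Phi(\hat\alpha)\bigr)},\qquad \hat\alpha=c+K\gamma x^*. \tag{6}$$

*Proof.* See Appendix.

### 4.2 Asymmetric Firms

Now let firm $k$ have its own costs, with $c_1<\dots<c_K$ and $\kappa_1>\dots>\kappa_K>0$. Its expected profit is $x_k\bigl(E(p-c_k)^+-\kappa_k\bigr)$, where $p$ is the competitive price. Suppose that $E\alpha>c_k+\kappa_k$ for some $k$. Theorem 4.12 of Gürkan et al. (2013) asserts that there is a unique equilibrium if

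$$-\Phi'(s+C)-s\,\Phi''(s+C)<0\qquad\text{for all } s,C\ge0. \tag{7}$$

They also conjecture that a log-concave density is sufficient.

**Proposition 4.4.** *(i) No probability density satisfies (7), even for a single fixed $C$.*

*(ii) Let $K=2$, $\gamma=1$, $(c_1,\kappa_1)=(0,2)$, and $(c_2,\kappa_2)=(13,1)$, and let $\alpha$ be uniform on $[31,33]$. Then the game has no equilibrium.*

*Proof.* See Appendix.

By (i), their Theorem 4.12 is vacuously true as printed. The density in (ii) is log-concave and satisfies the inequality in (7) whenever $s+C$ lies in its support. Hence that weaker reading of the theorem is false, and so is the conjecture. For a single load period, Wogrin et al. (2012) show that the closed loop equilibrium of asymmetric firms is the Cournot outcome under certain restrictions on costs. Our example is close to a single-period market, and in it the base-load firm gains by leaving the Cournot outcome.

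## 5 Conclusions

For identical generators and no transmission limits, the two distributional assumptions of Gürkan et al. (2013) have the same effect: they make the expected scarcity rent log-concave in total capacity. This property is needed only for uniqueness. Existence follows from a maximization in one variable as soon as investment is costly but initially profitable. When generation costs differ, a log-concave intercept density does not guarantee a pure equilibrium, and we do not provide a replacement condition for that case.

## Appendix: Proofs

**Proof of Proposition 2.1.** Without transmission limits there are no congestion charges. Under either form of trading, all power is therefore sold at a single price $p$. A price-taking firm runs at full capacity if $p>c$ and earns no margin otherwise, so its operating profit is $x_k(p-c)^+$.

Under exogenous demand, $D>X$ forces curtailment and $p=V$, while $D<X$ leaves spare capacity and $p\le c$. Since $D=X$ has probability zero, we get (2). Under endogenous demand, $p>c$ exactly when $\alpha-\gamma X>c$, and then $p=\alpha-\gamma X$. This gives (3). ∎

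**Proof of Theorem 2.2.**

*Existence.* The function $w(z)=z^K\bigl(R(Kz)-\kappa\bigr)$ is continuous on $[0,\infty)$, positive for small $z>0$, and negative for large $z$. It therefore has a maximizer $x^*>0$, and $R(Kx^*)>\kappa$.

Suppose that one firm builds $u\ge0$ while the others build $x^*$, and let $z=\bigl(u+(K-1)x^*\bigr)/K$ be the average capacity. If $R(Kz)\le\kappa$, the firm makes no positive profit. Otherwise, the inequality of arithmetic and geometric means gives

$$(x^*)^{K-1}\,u\,\bigl(R(Kz)-\kappa\bigr)\;\le\;w(z)\;\le\;w(x^*)\;=\;(x^*)^{K-1}\,x^*\bigl(R(Kx^*)-\kappa\bigr).$$

In both cases $u$ earns no more than $x^*$. Hence $(x^*,\dots,x^*)$ is an equilibrium.

*Uniqueness.* Where $R>0$, the function $-\log R$ is convex and nondecreasing. Let $H_-$ and $H_+$ be its left and right derivatives, so that $0\le H_+(X)\le H_-(Y)$ whenever $X<Y$.

At any equilibrium $x$ we have $R(X)>0$, for otherwise $X>0$ and some firm makes a loss. No firm gains from a small increase or decrease of its capacity, so

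$$R(X)\bigl(1-x_kH_+(X)\bigr)\le\kappa\quad\text{for all }k,\qquad R(X)\bigl(1-x_kH_-(X)\bigr)\ge\kappa\quad\text{if }x_k>0. \tag{8}$$

Also $H_+(X)>0$, for otherwise $R$ is constant on $[0,X]$ and (8) gives $R(0)\le\kappa$.

Let $x\ne y$ be equilibria with $X\le Y$. Some firm $k$ has $y_k>x_k$. If $H_+(X)\le H_-(Y)$, then (8) yields the contradiction

$$\kappa\;\le\;R(Y)\bigl(1-y_kH_-(Y)\bigr)\;\le\;R(X)\bigl(1-y_kH_+(X)\bigr)\;<\;R(X)\bigl(1-x_kH_+(X)\bigr)\;\le\;\kappa.$$

The second inequality uses $R(Y)\le R(X)$ and $1-y_kH_-(Y)>0$, which follows from the first.

Hence $H_+(X)>H_-(Y)$. This forces $X=Y$, and $R$ is not differentiable at that point. So all equilibria have the same total $X^*$, only one of them is symmetric, and there is no other if $R$ is differentiable at $X^*$. In that case (8) reads $R(X^*)+x^*R'(X^*)=\kappa$, which is (4). ∎

**Proof of Theorem 3.2.** The rent (2) is continuous, nonincreasing, and tends to zero, and $R(0)=V-c>\kappa$. On $[0,\overline D)$, the function $-\log R$ is an indefinite integral of the hazard rate, extended by zero below $\underline D$. That extension is nondecreasing, so $R$ is log-concave and Theorem 2.2 applies.

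Since $R(X^*)>0$ and the right derivative of $R$ at $X^*$ is negative, $\underline D\le X^*<\overline D$. The rent is differentiable at $X^*$ unless $X^*=\underline D$ and $\Psi'(\underline D)>0$, and (4) becomes (5). ∎

**Proof of Lemma 4.2.** Let $s\le t$ and $u\ge0$. The points $t$ and $s+u$ are convex combinations of $s$ and $t+u$ with complementary weights, so $f(s)f(t+u)\le f(t)f(s+u)$. Integrating over $u\ge0$ gives $f(s)F(t)\le f(t)F(s)$. Thus $f/F$ is nondecreasing on the interval where $F>0$, and its indefinite integral $-\log F$ is convex. ∎

**Proof of Theorem 4.3.** Apply Lemma 4.2 to $\Phi'$ and then to $1-\Phi$. This shows that the rent (3) is log-concave. It tends to zero, satisfies $R(0)\ge E\alpha-c>\kappa$, and is differentiable everywhere with $R'(X)=-\gamma\bigl(1-\Phi(c+\gamma X)\bigr)\le0$. Both parts of Theorem 2.2 apply, and (4) becomes (6). ∎

**Proof of Proposition 4.4.** (i) Condition (7) says that $s\,\Phi'(s+C)$ has a positive derivative for $s\ge0$. Hence $\Phi'(1+C)>0$, and $\Phi'(s+C)\ge\Phi'(1+C)/s$ for $s\ge1$. Such a function is not integrable.

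(ii) The competitive price is

$$p=\max\bigl\{\alpha-X,\ \min\{13,\ \alpha-x_1\},\ 0\bigr\}.$$

The profit per unit of firm 2 is $E(\alpha-13-X)^+-1$. It equals $18-X$ for $X\le18$ and is negative for $X>18$. Any equilibrium therefore has $x_2=(18-x_1)^+/2$.

Suppose that $x_1\ge18$, so that $x_2=0$. Against $x_2=0$, the profit per unit of firm 1 is $30-x_1$ for $x_1\le31$ and negative beyond. Its only best reply is $15$, a contradiction.

Suppose that $x_1<18$, so that $X<18$. Near this profile $p=\alpha-X$ for every $\alpha$, and firm 1 earns $x_1(30-X)$. Its marginal profit is $30-2x_1-x_2$. This is positive if $x_1=0$, so at an equilibrium $x_1>0$ and the marginal profit vanishes. Together with $x_2=(18-x_1)/2$, this gives $(x_1,x_2)=(14,2)$, where firm 1 earns $196$. If it builds $18$ instead, then $p\ge13$ for every $\alpha$, and it earns at least $18\cdot(13-2)=198$. Hence there is no equilibrium. ∎
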